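\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{proposition}[thm]{Proposition}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp $H_2/H_\infty$ Trade-Offs for Infinite-Dimensional Stochastic
Systems With and Without Access to the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case conflict between nominal LQ cost and
disturbance attenuation for linear stochastic evolution equations under
linear full-state control on a finite horizon. The generator may be
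unbounded, the other coefficients are bounded and deterministic, and a scalar
Brownian motion multiplies the state, control, and disturbance. A strategy is
$\eps$-optimal if its disturbance-free cost is within a factor $1+\eps$ of the
LQ optimum from every initial state at almost every initial time. We compare
the least induced $L^2$ gain of such strategies with the optimal
state-feedback $H_\infty$ level. For compensators of any order that have
deterministic coefficients and do not read the Brownian path, the worst-case
ratio is exactly $\sqrt{1+1/\eps}$, and a memoryless Riccati feedback
guarantees it. If the controller may use the past of the Brownian path, the
worst-case ratio is $\pi^{-1}\log(1/\eps)$ up to an additive constant between
$-1$ and $5$, for $0<\eps\le1$. The upper bounds do not depend on the
dimension, horizon, or coefficient norms and need no solvability hypothesis.
The logarithmic bound is an existence result, proved by duality and random
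unitary modulation. The lower bounds use finite-dimensional systems.
\end{abstract}

\begin{IEEEkeywords}
Infinite-dimensional systems, Stochastic $H_2/H_\infty$ control, Performance
limitations, Multiplicative noise, Operator Riccati equations
\end{IEEEkeywords}

\section{Introduction}

A mixed $H_2/H_\infty$ design should keep the nominal quadratic cost small
while respecting a bound on the induced $L^2$ gain. The basic quantitative
question is how much of one objective must be surrendered for the other.

Most Riccati-based methods solve a substitute problem. They minimize an upper
bound for the cost \cite{BH}, or compute a Nash equilibrium between the
controller and the disturbance \cite{LAH,CZ}. Shen, Zhang, Meng, and Tang
\cite{SZMT} recently carried the Nash approach over to stochastic evolution
equations with $(x,u,v)$-dependent noise. For general coefficients and a given
horizon they assume that the coupled Riccati equations are solvable, and they
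stress that their design carries no claim of constrained nominal optimality.
We study the constrained problem itself, for their class of systems.

For deterministic time-invariant systems, memory is known to help \cite{RK},
and the optimal mixed controller is in general irrational \cite{Meg,MKHH}.
Lee, Zhang, Hassani, and Matni \cite{LZHM} bounded the nominal loss of the
central $H_\infty$ controller in terms of Gramians of the plant. The closest
plant-independent result is the joint-norm Nehari theorem of Kaftal, Larson,
and Weiss \cite{KLW} and of Foias and Frazho \cite{FF}. In our normalization it
says that the central interpolant achieves a relative excess cost $\eps$ at
$\sqrt{1+1/\eps}$ times the optimal level. This estimate is sharp for that
particular interpolant \cite{FFL}, which leaves room for better designs. For
noise-free problems with a Hilbert--Schmidt cost, the interpolation theorems of
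Jones \cite{Jones} and Pisier \cite{Pisier}, together with the exponential
integrability of conjugate functions, point to a logarithmic order.

Those tools rest on a frequency domain or a trace. Neither is available for
time-varying systems with multiplicative noise when near-optimality is
required from all initial states at once. We show that the answer then depends
on whether the controller can use the driving noise.
\begin{itemize}
\item \textbf{Exact law without access to the noise:}
Among linear compensators with deterministic coefficients driven by the state,
which form the customary class in stochastic $H_\infty$ control \cite{HP}, the
worst-case ratio is exactly $\sqrt{1+1/\eps}$. The upper bound is the
stochastic counterpart of \cite{KLW,FF}. The new point is that no amount of
memory or time variation improves it.
\item \textbf{Logarithmic law with access to the noise:}
With coefficients adapted to the Brownian filtration, the worst-case ratio is
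$\pi^{-1}\log(1/\eps)+O(1)$. A single strategy achieves this for all initial
pairs.
\item \textbf{Multiplicative noise causes the gap:}
On noise-free systems, deterministic controllers with memory already obey the
logarithmic law. Memoryless feedbacks, which include every Nash design of
\cite{SZMT}, remain subject to the square-root law there.
\end{itemize}
The constant $1/\pi$ is that of triangular truncation \cite{ACN}. We borrow
from that subject the Hilbert-type test matrix and the device of averaging over
unitary modulations \cite{Bhatia}. Here the modulations are random,
noncommuting, and built from the dual variables of the control problem.

Section II collects the model and the known results that we use. Section III
defines the constrained problem and states the main theorem. Sections IV and V
prove the two upper bounds, Section VI constructs extremal systems, and
Section VII closes with open questions.

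\section{Preliminaries}

\subsection{Functional Setting and Notation}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration
$\{\mathcal F_t\}$, and let $H,U,V,Z_1$ be real separable Hilbert spaces.
\begin{itemize}
\item $H_t=L^2(\Omega,\mathcal F_t;H)$. An initial pair is $(t,\xi)$ with
$t\in[0,T]$ and $\xi\in H_t$.
\item $\mathcal U[t,T]$, $\mathcal V[t,T]$: square-integrable predictable
processes in $U$ and $V$. Extended by zero, they are subspaces of
$\mathcal U=\mathcal U[0,T]$ and $\mathcal V=\mathcal V[0,T]$.
\item $|\cdot|$: the norm of a vector. The symbol $\|\cdot\|$ is used for
operator norms and for $L^2$ norms, expectation included.
\item A \emph{coefficient} is a deterministic, strongly measurable, bounded
operator-valued function on $[0,T]$.
\end{itemize}

\subsection{Standing Assumption and System Model}

We consider
\begin{equation}\label{eq:sys}
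\begin{aligned}
dX&=[(A+A_1)X+B_1u+C_1v]\,ds+[A_2X+B_2u+C_2v]\,dW,\\
z&=(MX,u),\qquad X(t)=\xi .
\end{aligned}
\end{equation}

\begin{assum}\label{as}
The operator $A$ generates a $C_0$-semigroup $S$ on $H$. The functions
$A_i,B_i,C_i,M$ are coefficients with values in $\mathcal L(H)$,
$\mathcal L(U;H)$, $\mathcal L(V;H)$, and $\mathcal L(H;Z_1)$, respectively.
\end{assum}

A \emph{plant} is a choice of spaces, finite horizon, and data satisfying
Assumption~\ref{as}. It is \emph{noise-free} if $A_2$, $B_2$, and $C_2$ vanish.
For a coefficient $K$, let $\mathcal L_K$ be the map $v\mapsto z$ on $[0,T]$
under $u=KX$ and $X(0)=0$. The optimal state-feedback level is
$\gamma_\infty=\inf_K\|\mathcal L_K\|$.

\subsection{Known Results on Mild Solutions}

Equation \eqref{eq:sys}, also with bounded feedbacks and additional
square-integrable forcing, has a unique mild solution that depends boundedly
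on the data \cite[Theorem~4]{SZMT}. For a self-adjoint coefficient $Q$, we say
that a bounded, strongly continuous, self-adjoint function $D$ solves the
Lyapunov equation with forcing $Q$ if
\begin{equation}\label{eq:lyap}
D(s)x=\int_s^TS(r-s)^*\bigl[DA_1+A_1^*D+A_2^*DA_2+Q\bigr](r)\,S(r-s)x\,dr,
\qquad x\in H.
\end{equation}
If moreover $dX=[(A+A_1)X+f_1]\,ds+[A_2X+f_2]\,dW$ and $X(t)=\xi$, with
$f_1,f_2$ predictable and square integrable, then by \cite[Lemma~8]{SZMT}
\begin{equation}\label{eq:quad}
\E\int_t^T\ip{QX}{X}\,ds=\E\ip{D(t)\xi}{\xi}
+\E\int_t^T\bigl[2\ip{DX}{f_1}+2\ip{DA_2X}{f_2}+\ip{Df_2}{f_2}\bigr]ds .
\end{equation}

The bounded real lemma \cite[Theorem~15]{SZMT}, applied to a closed loop,
states the following. If $\|\mathcal L_K\|<\gamma$, there is a solution
$\bar Z\ge0$ of \eqref{eq:lyap}, with some bounded forcing, such that
$\gamma^2I-C_2^*\bar ZC_2\ge\delta I$ a.e.\ for some $\delta>0$ and, under
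$u=KX$,
\begin{equation}\label{eq:brl}
\max_{v\in\mathcal V[t,T]}\bigl(\|z\|^2-\gamma^2\|v\|^2\bigr)
=\E\ip{\bar Z(t)\xi}{\xi}\qquad\text{for every initial pair.}
\end{equation}

Finally, the LQ Riccati equation has a mild solution $P\ge0$ \cite{Lu}. That
is, $P$ solves \eqref{eq:lyap} with $Q=M^*M-K_0^*\Lambda K_0$, where
\[
\Lambda=I+B_2^*PB_2,\qquad K_0=-\Lambda^{-1}(B_1^*P+B_2^*PA_2).
\]
Call $e=\Lambda^{1/2}(u-K_0X)$ the \emph{control error} of a trajectory.
Whenever $C_2v=0$, \eqref{eq:quad} gives
\begin{equation}\label{eq:lq}
\|z\|^2=\E\ip{P(t)\xi}{\xi}+\|e\|^2+2\,\E\int_t^T\ip{PX}{C_1v}\,ds .
\end{equation}
In particular, $\E\ip{P(t)\xi}{\xi}$ is the optimal cost for $v=0$, and
$\|e\|^2$ is the excess cost.

\section{The Constrained Mixed $H_2/H_\infty$ Problem}

\subsection{Admissible Strategy Sets}

A linear controller with memory is described by its responses to jumps of the
state.

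\begin{defn}\textit{(Kernels)}
An \emph{adapted kernel} is a uniformly bounded family of linear maps
$k_r:H_r\to\mathcal U[r,T]$, $0\le r\le T$, such that
$r\mapsto k_r\E[\xi\mid\mathcal F_r]$ is measurable for each $\xi\in H_T$, and
$k_r(\varphi\xi)=\varphi\,k_r\xi$ for bounded $\mathcal F_r$-measurable scalars
$\varphi$. It is \emph{deterministic} if each $k_r$ is induced by an operator
$H\to L^2(r,T;U)$. For a square-integrable predictable $H$-valued process $f$,
put $\mathcal I_kf=\int_0^Tk_rf(r)\,dr\in\mathcal U$.
\end{defn}

The state and the control determine the residual
\[
dR=dX-[(A+A_1)X+B_1u]\,ds=C_1v\,ds+[A_2X+B_2u+C_2v]\,dW,
\]
where the first expression is tested on $D(A^*)$. We use three strategy sets.
\begin{itemize}
\item $\mathfrak M$, \emph{memoryless}: $u=KX$ for a coefficient $K$. This is
the control strategy set of \cite{SZMT}.
\item $\mathfrak D$, \emph{deterministic}: $u=k_t\xi+\int_t^Tk_r\,dR(r)$ for a
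deterministic kernel $k$ whose closed loop is uniquely solvable in $L^2$.
\item $\mathfrak A$, \emph{adapted}:
$u=KX+k_t\xi+\mathcal I_k\bigl((C_1-\Theta C_2)v\bigr)$ for an adapted kernel
$k$ and coefficients $K,\Theta$.
\end{itemize}

\begin{rem}
By variation of constants, $\mathfrak D$ contains $\mathfrak M$ and every
compensator $d\eta=(F_1\eta+F_2X)\,ds$, $u=KX+F_3\eta$, $\eta(t)=0$, with bounded
deterministic coefficients and finite or infinite order. A strategy in
$\mathfrak A$ also needs the past of $W$, but no separate measurement of $v$:
the drift of $R$ gives $C_1v$, and the covariation of $R$ with $W$ gives $C_2v$.
In each class the initial state and the drift disturbance pass through the same
kernel, as in any linear feedback loop. Thus a controller cannot reserve one
law for initial states and another for disturbances.
\end{rem}

\subsection{Performance Indices and Main Result}

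The \emph{gain} of a strategy is the norm of $v\mapsto z$ for the initial pair
$(0,0)$. The strategy is \emph{$\eps$-optimal} if, for $v=0$,
\[
\|z\|^2\le(1+\eps)\,\E\ip{P(t)\xi}{\xi}
\qquad\text{for a.e. }t\text{ and all }\xi\in H_t .
\]
The strategies constructed below satisfy this for every $t$. For a class
$\mathfrak S$, let $\gamma_{\mathfrak S}(\eps)$ be the infimum of the gains of
its $\eps$-optimal members, and set
\[
\Gamma_{\mathfrak S}(\eps)=\sup\bigl\{\gamma_{\mathfrak S}(\eps)/\gamma_\infty:
\text{ plants with }\gamma_\infty>0\bigr\}.
\]

\begin{thm}\label{thm:main}\textit{(Worst-case trade-off laws)}
\begin{enumerate}
\item[(i)] For every $\eps>0$,
\[
\Gamma_{\mathfrak M}(\eps)=\Gamma_{\mathfrak D}(\eps)=\sqrt{1+1/\eps}.
\]
\item[(ii)] For $0<\eps\le1$,
\[
\frac1\pi\log\frac1\eps-1\le\Gamma_{\mathfrak A}(\eps)
\le\frac1\pi\log\frac1\eps+5 .
\]
\item[(iii)] If the supremum is restricted to noise-free plants, then
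$\Gamma_{\mathfrak M}$ is unchanged, whereas $\Gamma_{\mathfrak D}$ satisfies
the bounds in (ii).
\end{enumerate}
\end{thm}

Thus, at the level $\gamma=\lambda\gamma_\infty$, the worst-case relative
excess cost is $1/(\lambda^2-1)$ in $\mathfrak D$, and it is of exact order
$e^{-\pi\lambda}$ in $\mathfrak A$ as $\lambda\to\infty$.

\section{Memoryless Design via One Operator Riccati Equation}

\begin{thm}\label{thm:central}\textit{(Central feedback)}
For every plant, $g>\gamma_\infty$, and $\eps>0$, there is an $\eps$-optimal
memoryless feedback with gain at most $\gamma=g\sqrt{1+1/\eps}$.
\end{thm}

\begin{pf}
Choose $K_1$ with $\|\mathcal L_{K_1}\|<g$, and take $\bar Z,\delta$ from
\eqref{eq:brl} for $K_1$ and $\gamma$. With
$\mathbf B_i=(B_i,C_i):U\times V\to H$, put
\[
\mathbb B(Z)=\operatorname{diag}(I,-\gamma^2I)+\mathbf B_2^*Z\mathbf B_2,\qquad
\Psi(Z)=\mathbf B_1^*Z+\mathbf B_2^*ZA_2 .
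\]
Fix $\rho>0$ so small that the bounds
\begin{equation}\label{eq:strip}
-\rho I\le Z(s)\le\bar Z(s)+\rho I
\end{equation}
make the first diagonal block of $\mathbb B$ at least $I/2$ and the second at
most $-\delta I/2$. Then $\operatorname{diag}(I,-I)\mathbb B$ has a coercive
symmetric part, so $\mathbb B^{-1}$ is uniformly bounded. We solve
\eqref{eq:lyap} for $Z$ with forcing $M^*M-\Psi^*\mathbb B^{-1}\Psi$.

Suppose a solution satisfying \eqref{eq:strip} exists on $[t_0,T]$, and let
$K,L$ be the components of $-\mathbb B^{-1}\Psi$. For $t\ge t_0$, \eqref{eq:quad}
yields
\begin{equation}\label{eq:game}
\|z\|^2-\gamma^2\|v\|^2=\E\ip{Z(t)\xi}{\xi}+\E\int_t^T\ip{\mathbb Bw}{w}\,ds,
\qquad w=(u-KX,\,v-LX).
\end{equation}
The integral is nonpositive if $u=KX$ and nonnegative if $v=LX$. The choices
$(u,v)=(KX,0)$ and $(K_1X,LX)$ therefore give $0\le Z\le\bar Z$ on $[t_0,T]$.

For $s\le t_0$ put $Z_0(s)=S(t_0-s)^*Z(t_0)S(t_0-s)$. The mild equation of
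$\bar Z$ gives $0\le Z_0(s)\le\bar Z(s)+c(t_0-s)I$ with $c$ independent of $t_0$.
If $ch\le\rho/2$, every function on $[t_0-h,t_0]$ within uniform distance
$\rho/2$ of $Z_0$ satisfies \eqref{eq:strip}. On this ball the Riccati integrand
is bounded and Lipschitz in operator norm. A contraction therefore extends $Z$
by a step $h$ independent of $t_0$. Starting from $Z(T)=0$, we reach $t_0=0$.

Taking $u=KX$ in \eqref{eq:game} shows that $K$ has gain at most $\gamma$ and
nominal cost at most $\E\ip{Z(t)\xi}{\xi}$. It remains to prove
$Z\le(1+\eps)P$. Let $(X^0,z^0)$ be the LQ-optimal trajectory from $(t,\xi)$,
and choose $v=LX$ and $u=K_0X^0+K_1(X-X^0)$. Then $z=z^0+\mathcal L_{K_1}v$, so
\[
\E\ip{Z(t)\xi}{\xi}\le(\|z^0\|+g\|v\|)^2-(1+1/\eps)g^2\|v\|^2
\le(1+\eps)\|z^0\|^2 .
\]
\end{pf}

\section{Adapted Design via Random Unitary Modulation}

\subsection{Causal Operators}

A bounded operator $\mathcal G$ between spaces of square-integrable predictable
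processes is \emph{causal} if, for all $t$ and $\Omega_0\in\mathcal F_t$, it
preserves the property of vanishing outside $[t,T]\times\Omega_0$. On inputs
supported in $[t,T]$, such an operator commutes with $1_{\Omega_0}$, and hence
with every bounded $\mathcal F_t$-measurable multiplier. Solution maps of
\eqref{eq:sys} and the operators $\mathcal I_k$ are causal.

We complexify all spaces, with inner products linear in the first argument.
Operators act componentwise on $m$-tuples of processes, and $m\times m$
matrices act on the tuple index. Given a bounded predictable process
$\alpha\ge0$ of real symmetric $m\times m$ matrices and $\zeta\in\mathbb C$,
define pathwise
\begin{equation}\label{eq:Phi}
\dot\Phi_\zeta=-\zeta\alpha\Phi_\zeta,\qquad\Phi_\zeta(0)=I,\qquad
\Phi_\zeta(s,r)=\Phi_\zeta(s)\Phi_\zeta(r)^{-1}.
\end{equation}
The multiplication operators $\Phi_\zeta^{\pm1}$ are entire in $\zeta$, and
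$(\Phi_\zeta^{-1})^*=\Phi_{-\bar\zeta}$. For $r\le s$, the matrix
$\Phi_\zeta(s,r)$ is a contraction if $\operatorname{Re}\zeta\ge0$ and is
unitary if $\operatorname{Re}\zeta=0$.

\begin{lem}\label{lem:damp}\textit{(Dissipative conjugation)}
If $\mathcal G$ is causal and $\operatorname{Re}\zeta\ge0$, then
$\|\Phi_\zeta\mathcal G\Phi_\zeta^{-1}\|\le\|\mathcal G\|$.
\end{lem}

\begin{pf}
Take a partition $0=t_0<\dots<t_n=T$, and freeze $\Phi_\zeta$ at the value
$\Phi_\zeta(t_j)$ on $(t_j,t_{j+1}]$. The frozen process and its inverse converge
uniformly as the mesh tends to zero, so it suffices to treat them. Let $1_j$ be
the indicator of $(t_j,t_{j+1}]$ and $N_l=\Phi_\zeta(t_l,t_{l-1})$. By causality,
the conjugated operator is
\[
\sum_{i\ge j}N_iN_{i-1}\cdots N_{j+1}\,1_i\,\mathcal G\,1_j .
\]
This expression is affine in each $N_l$. If every $N_l$ is replaced by an
$\mathcal F_{t_l}$-measurable unitary matrix, it becomes a unitary conjugate of
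$\mathcal G$. Each invertible contraction $N$ is the mean of the two unitaries
$N|N|^{-1}(|N|\pm i\sqrt{I-|N|^2})$, where $|N|=(N^*N)^{1/2}$. Convexity of the
norm finishes the proof.
\end{pf}

\subsection{A Logarithmic Correction Principle}

Let $\mathfrak K$ be the convex set of adapted kernels satisfying
$\|k_r\xi\|^2\le\E\ip{P(r)\xi}{\xi}$ for all $r$ and $\xi\in H_r$.

\begin{proposition}\label{prop:corr}\textit{(Shrinking a kernel)}
Let $C$ be an $\mathcal L(V;H)$-valued coefficient, and let
$\mathcal Q:\mathcal V\to\mathcal U$ be causal. Suppose that $g>0$ and
\[
\|\mathcal Q+\mathcal S^*\|\le g,\qquad\|\mathcal Q-\mathcal I_qC\|\le g_0
\]
for some causal $\mathcal S:\mathcal U\to\mathcal V$ and some $q\in\mathfrak K$.
Then for $0<\eps\le1$ there is $k\in\mathfrak K$ with
\[
\|\mathcal Q-\sqrt\eps\,\mathcal I_kC\|\le
\varrho:=g_0+g\Bigl(1+\frac1\pi\log\frac1\eps\Bigr).
\]
\end{proposition}

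\begin{pf}
\noindent\textbf{Step 1: reduction to finitely many test processes.}
Identify $k$ with the bounded function
$r\mapsto k_r\E[\,\cdot\mid\mathcal F_r]\in\mathcal L(H_T;\mathcal U)$. This is
an element of the dual of the space of integrable trace-class-valued functions.
The support, multiplier, and norm conditions defining $\mathfrak K$ pass to
weak-$*$ limits for a.e.\ $r$. Indeed, they can be tested on countably many
vectors and events, because the spaces are separable and $\mathcal F_r$ is
generated by the $\mathcal F_t$ with rational $t<r$. Setting a limit equal to
zero on the exceptional null set, we see that $\mathfrak K$ is weak-$*$ compact.
Hence $\{\mathcal Q-\sqrt\eps\,\mathcal I_kC:k\in\mathfrak K\}$ is convex,
bounded, and compact in the weak operator topology.

Suppose this set misses the closed ball of radius $\varrho$. A finite-rank
functional then separates the two sets strictly. Its singular value
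decomposition gives $a\in\mathcal U^m$ and $b\in\mathcal V^m$ with
$\|a\|=\|b\|=1$ and
\begin{equation}\label{eq:sep}
\inf_{k\in\mathfrak K}\ip{(\mathcal Q-\sqrt\eps\,\mathcal I_kC)b}{a}>\varrho .
\end{equation}
By density we may take $a$ and $b$ bounded.

\smallskip
\noindent\textbf{Step 2: choice of the modulation and of the kernel.}
For $\delta\in(0,1)$, define bounded predictable matrix processes by
\[
O_{ij}(r)=\delta I_{ij}
+\E\Bigl[\int_r^T\ip{a_i}{a_j}\,ds\Bigm|\mathcal F_r\Bigr],\qquad
\beta_{ij}(r)=\ip{PCb_i}{Cb_j}(r),
\]
\[
\Xi=(O^{1/2}\beta O^{1/2}+\delta^2I)^{1/2},\qquad
\alpha=O^{-1/2}\Xi O^{-1/2}.
\]
Both $\alpha$ and $\alpha^{-1}$ are bounded. With $d=\E\int_0^T\tr\Xi\,dr$,
\begin{equation}\label{eq:two}
\E\int_0^T\tr(\alpha O)\,dr=d,\qquad
\E\int_0^T\tr(\alpha^{-1}\beta)\,dr
=\E\int_0^T\tr(\Xi-\delta^2\Xi^{-1})\,dr\le d .
\end{equation}
Let $D=O^{-1/2}\Xi^{-1}O^{1/2}$, and define
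\[
k_r\xi=1_{(r,T]}\sum_i(D(r)p)_i\,a_i,\qquad p_j=\ip{P(r)C(r)b_j(r)}{\xi}.
\]
The matrix $\Xi^{-1}O^{1/2}\beta^{1/2}$ is a contraction, and
$pp^\top\le\ip{P(r)\xi}{\xi}\beta$. Conditioning on $\mathcal F_r$ gives
\[
\|k_r\xi\|^2\le\E|\Xi^{-1}O^{1/2}p|^2\le\E\ip{P(r)\xi}{\xi},
\]
so $k\in\mathfrak K$. Moreover, $\tr(OD\beta)\ge\tr\Xi-m\delta$ and
$\delta|\tr(D\beta)|\le m\sqrt{\delta\|\beta\|}$. Therefore
\begin{equation}\label{eq:gainback}
\ip{\mathcal I_kCb}{a}=\E\int_0^T\tr\bigl((O-\delta I)D\beta\bigr)\,dr
\ge d-c\sqrt\delta ,
\end{equation}
with $c$ independent of $\delta$. It remains to prove
\begin{equation}\label{eq:goal}
\ip{\mathcal Qb}{a}\le\varrho+\sqrt\eps\,d,
\end{equation}
since \eqref{eq:gainback} and \eqref{eq:goal} contradict \eqref{eq:sep} for
small $\delta$.

Use this $\alpha$ in \eqref{eq:Phi}, and introduce the entire functions
\[
\psi(\zeta)=\ip{\Phi_\zeta\mathcal Q\Phi_\zeta^{-1}b}{a},\qquad
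\psi_-(\zeta)=\ip{\Phi_\zeta\mathcal S^*\Phi_\zeta^{-1}b}{a}
=\ip{b}{\Phi_{-\bar\zeta}\mathcal S\Phi_{-\bar\zeta}^{-1}a}.
\]
By Lemma~\ref{lem:damp}, $\psi$ is bounded on the right half-plane and $\psi_-$
on the left half-plane. On the imaginary axis, $|\psi+\psi_-|\le g$. We estimate
$\psi(0)=\ip{\mathcal Qb}{a}$ through the points $\zeta_1=\sqrt\eps/g$ and
$\zeta_2=1/(g\sqrt\eps)$.

\smallskip
\noindent\textbf{Step 3: strong damping.}
By Lemma~\ref{lem:damp}, the causal operator $\mathcal Q-\mathcal I_qC$
contributes at most $g_0$ to $|\psi(\zeta_2)|$. Since $q_r$ commutes with
$\mathcal F_r$-measurable matrices, the contribution of $\mathcal I_qC$ is
\[
\int_0^T\bigl\langle q_r\bigl(\alpha^{-1/2}Cb\bigr)(r),\;
1_{(r,T]}\,\alpha(r)^{1/2}\Phi_{\zeta_2}(\cdot,r)^*a\bigr\rangle\,dr .
\]
For $\Phi=\Phi_{\zeta_2}(s,r)$ we have
$\partial_r(\Phi\Phi^*)=2\zeta_2\Phi\alpha(r)\Phi^*$, and so
$\int_0^s\Phi\alpha\Phi^*\,dr\le I/(2\zeta_2)$. Cauchy--Schwarz, the bound on
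$q$, and \eqref{eq:two} give
\begin{equation}\label{eq:large}
|\psi(\zeta_2)|\le g_0+\sqrt{d/(2\zeta_2)}
\le g_0+\tfrac12\sqrt\eps\,d+\tfrac14g .
\end{equation}

\smallskip
\noindent\textbf{Step 4: weak damping.}
Fix $x\in\R^m$, $s$, and a sample path. The function
$\theta(\zeta)=|x|^2-\operatorname{Re}\ip{\Phi_\zeta(s)x}{x}$ is bounded and
harmonic on the right half-plane, with
$\theta(i\omega)=\frac12|(\Phi_{i\omega}(s)^*-I)x|^2$. Divide its Poisson formula
at a real point $\zeta>0$ by $\zeta$, and let $\zeta\downarrow0$. Monotone
convergence gives
\[
\frac1{2\pi}\int_\R|(\Phi_{i\omega}(s)^*-I)x|^2\,\frac{d\omega}{\omega^2}
=\int_0^s\ip{\alpha(r)x}{x}\,dr .
\]
Apply this to the coordinates of $a(s)$ in an orthonormal basis of $U$, sum,
and integrate. By \eqref{eq:two},
\begin{equation}\label{eq:poisson}
\frac1{2\pi}\int_\R\|(\Phi_{i\omega}^*-I)a\|^2\,\frac{d\omega}{\omega^2}\le d .
\end{equation}
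Now set
\[
\chi(\zeta)=\psi(\zeta)+\psi_-(\zeta)
-\ip{(\mathcal Q+\mathcal S^*)\Phi_\zeta^{-1}b}{a}.
\]
Then $\chi(0)=0$, the function $\chi-\psi$ is bounded on the left half-plane,
and $|\chi(i\omega)|\le g\|(\Phi_{i\omega}^*-I)a\|$. Thus $\chi(\zeta)/\zeta$ is
the sum of $(\psi(\zeta)-\psi(0))/\zeta$ and an entire function that is
$O(1/|\zeta|)$ on the left half-plane. Cauchy's formula gives
\[
\frac{\psi(\zeta_1)-\psi(0)}{\zeta_1}
=\frac1{2\pi}\int_\R\frac{\chi(i\omega)}{i\omega\,(\zeta_1-i\omega)}\,d\omega .
\]
By Cauchy--Schwarz and \eqref{eq:poisson},
\begin{equation}\label{eq:small}
|\psi(\zeta_1)-\psi(0)|\le g\sqrt{d\zeta_1/2}\le\tfrac12\sqrt\eps\,d+\tfrac14g .
\end{equation}

\smallskip
\noindent\textbf{Step 5: the logarithmic range.}
Integrate $\psi+\psi_-$ against $(\zeta_1-i\omega)^{-1}-(\zeta_2-i\omega)^{-1}$.
This kernel decays quadratically and has its poles in the right half-plane, so
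$\psi_-$ contributes zero. Since $\zeta_1/\zeta_2=\eps$,
\[
|\psi(\zeta_1)-\psi(\zeta_2)|\le\frac{g(1-\eps)}\pi
\int_0^\infty\frac{dx}{\sqrt{(x^2+\eps^2)(x^2+1)}} .
\]
The substitution $x\mapsto\eps/x$ shows that the integral is twice its part over
$(0,\sqrt\eps)$. It is therefore at most
$2\operatorname{arsinh}(\eps^{-1/2})\le\log(4/\eps)+\eps/2$, and
\begin{equation}\label{eq:mid}
|\psi(\zeta_1)-\psi(\zeta_2)|\le\frac g\pi\log\frac4\eps .
\end{equation}
Because $\frac12+\pi^{-1}\log4<1$, the sum of \eqref{eq:large},
\eqref{eq:small}, and \eqref{eq:mid} proves \eqref{eq:goal}.
\end{pf}

\subsection{Construction of the Strategy}

\begin{thm}\label{thm:log}\textit{(Logarithmic upper bound)}
For every plant, $g>\gamma_\infty$, and $0<\eps\le1$, there is an
$\eps$-optimal strategy in $\mathfrak A$ with gain at most
$g\,(5+\pi^{-1}\log(1/\eps))$. For a noise-free plant it can be chosen in
$\mathfrak D$.
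\end{thm}

\begin{pf}
Choose $K_1$ with $\|\mathcal L_{K_1}\|<g$. Theorem~\ref{thm:central} supplies a
$1$-optimal feedback $K_2$ with $\|\mathcal L_{K_2}\|<2g$.

We first remove the disturbance from the diffusion. For $\delta>0$, let $\Pi(s)$
be the spectral projection of $C_2^*C_2$ for $[0,\delta^2]$, and put
\[
C=C_1\Pi=C_1-\Theta C_2,\qquad
\Theta=C_1f(C_2^*C_2)C_2^*,\qquad f(x)=x^{-1}1_{\{x>\delta^2\}} .
\]
Write $\mathcal L'_K$ for the disturbance operator of the plant with
$(C_1,C_2)$ replaced by $(C,0)$. Since $\|C_2\Pi\|\le\delta$, we have
$\|\mathcal L'_K-\mathcal L_K\Pi\|=O(\delta)$ for each fixed $K$. Fix $\delta$ so
that $\|\mathcal L'_{K_1}\|\le g$ and $\|\mathcal L'_{K_2}\|\le2g$.

For $e\in\mathcal U$, let $(X^e,u^e)$ be the trajectory with zero initial state,
$v=0$, and $u^e=K_0X^e+\Lambda^{-1/2}e$. Denote its output by $\mathcal Ne$. By
\eqref{eq:lq}, $\mathcal N$ is an isometry. Polarizing \eqref{eq:lq} for the
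modified plant gives
\[
\ip{\mathcal Ne}{\mathcal L'_{K_0}v}=\E\int_0^T\ip{C^*PX^e}{v}\,ds,
\]
so $\mathcal S=(\mathcal L'_{K_0})^*\mathcal N$ is causal.

Let $q^j_r\xi$ be the control error of $u=K_jX$, $v=0$, from $(r,\xi)$. These are
adapted kernels, and $q^2\in\mathfrak K$ by \eqref{eq:lq}. By stochastic Fubini
and uniqueness, the response to the drift $Cv$ is the integral over $r$ of the
responses from $(r,C(r)v(r))$. Hence
\[
\mathcal L'_{K_j}=\mathcal L'_{K_0}+\mathcal N\mathcal I_{q^j}C,\qquad j=1,2.
\]
For $\mathcal Q=\mathcal I_{q^1}C$, it follows that
\[
\mathcal Q+\mathcal S^*=\mathcal N^*\mathcal L'_{K_1},\qquad
\mathcal Q-\mathcal I_{q^2}C=\mathcal N^*(\mathcal L'_{K_1}-\mathcal L'_{K_2}).
\]
Proposition~\ref{prop:corr} with $g_0=3g$ yields $k\in\mathfrak K$ such that
$\|\mathcal Q-\sqrt\eps\,\mathcal I_kC\|\le g(4+\pi^{-1}\log(1/\eps))$.

The operator $\mathcal Te=u^e-K_1X^e$ is causal, and adding $\mathcal Te$ to the
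law $u=K_1X$ adds $(X^e,u^e)$ to the trajectory. On the original plant, use
\[
u=K_1X+\ell_t\xi+\mathcal I_\ell\bigl((C_1-\Theta C_2)v\bigr),\qquad
\ell_r=\mathcal T(\sqrt\eps\,k_r-q^1_r).
\]
For $v=0$ the control error from $(t,\xi)$ is $\sqrt\eps\,k_t\xi$, so this
strategy is $\eps$-optimal by \eqref{eq:lq}. From the zero state,
\[
z=\mathcal L_{K_1}v+\mathcal N(\sqrt\eps\,\mathcal I_kC-\mathcal Q)v,
\]
which gives the gain bound.

For a noise-free plant, this section applies verbatim with the trivial
filtration. The resulting kernel is deterministic, and both estimates extend
pathwise to random data. Here $dR=C_1v\,ds$, so variation of constants absorbs
$K_1$ into the kernel and places the strategy in $\mathfrak D$.
\end{pf}

\section{Extremal Systems}

All plants in this section have $H=\R^n$, $U=V=\R$, $A=0$, and piecewise
constant coefficients. Coefficients that are not specified vanish.

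\subsection{A Hilbert-Matrix Plant}

\begin{proposition}\label{prop:hilb}\textit{(Logarithmic lower bound)}
For $0<\eps\le1$ there is a noise-free plant with $0<\gamma_\infty\le1$ on which
every $\eps$-optimal strategy in $\mathfrak A$ or $\mathfrak D$ has gain at least
$\pi^{-1}\log(1/\eps)-1$.
\end{proposition}

\begin{pf}
Let $n=\lfloor1/\eps\rfloor$ and $L_{ij}=1/(\pi(j-i+\frac12))$ for
$1\le i,j\le n$. This is a Toeplitz matrix with the unimodular symbol
$-ie^{i\theta/2}$, $0<\theta<2\pi$, so $\|L\|\le1$. Let $L^-$ retain the entries
with $i\le j$, and let $\mathbf e_j$ be the coordinate vectors. Then
$|L^-\mathbf e_j|^2\le\frac12$. On $[0,2n+1]$ take
\[
B_1=2\eps^{-1/2}\mathbf e_j\ \text{on }[2j-2,2j-1),\qquad
C_1=L\mathbf e_j\ \text{on }[2j-1,2j),\qquad M=I\ \text{on }[2n,2n+1].
\]
The feedback $u=0$ has gain at most $1$. The first coordinate cannot be
controlled after time $1$, so $\gamma_\infty\ge L_{11}>0$.

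Start from $(t,L\mathbf e_j)$ with $t\in[2j-1,2j)$. Only the coordinates $i>j$ can
still be changed. Hence $X(2n)=L^-\mathbf e_j+y_t$ with
$y_t\perp L^-\mathbf e_j$. Cancelling those coordinates costs at most $\eps/4$,
so $\eps$-optimality implies
\[
\E|y_t|^2\le\eps|L^-\mathbf e_j|^2+(1+\eps)\eps/4\le\eps\qquad\text{for a.e. }t .
\]
Let $v=n^{-1/2}$ on the intervals $[2j-1,2j)$ and $v=0$ elsewhere, and put
$w=n^{-1/2}\sum_j\mathbf e_j$. By superposition, the terminal state from zero
differs from $L^-w$ by at most $\sqrt{n\eps}\le1$ in $L^2(\Omega)$. Finally,
$\|v\|=1$ and
\[
|L^-w|\ge\ip{L^-w}{w}=\frac1\pi\sum_{l=0}^{n-1}\frac{1-l/n}{l+\frac12}
\ge\frac1\pi\sum_{l=1}^n\frac1l\ge\frac1\pi\log\frac1\eps .
\]
\end{pf}

\subsection{A Cascade of Separated Time Scales}

Fix $\eps>0$. Call $(F,b,c)\in\R^{n\times n}\times\R^n\times\R^n$ a
\emph{lossless triple} if $F+F^\top=bb^\top$ and $-F$ is Hurwitz. Let
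$\Sigma\ge0$ solve $F\Sigma+\Sigma F^\top=cc^\top$. Solutions of $\dot x=Fx+bu$
satisfy
\begin{equation}\label{eq:lossless}
\int_s^tu^2\,dr+|x(t)|^2=|x(s)|^2+\int_s^te^2\,dr,\qquad e=u+b^\top x .
\end{equation}
Let $\mathcal K(F,b)$ consist of the locally square-integrable row gains $K$ on
$[0,\infty)$ such that the transition matrix $\Phi$ of $F+bK$ obeys
\begin{equation}\label{eq:class}
\int_s^t|K(r)\Phi(r,s)\xi|^2\,dr+|\Phi(t,s)\xi|^2\le(1+\eps)|\xi|^2,
\qquad0\le s\le t,\quad\xi\in\R^n .
\end{equation}
Equivalently, $\int_s^\infty e^2\,dr\le\eps|\xi|^2$. This class is invariant under
left shifts in time. It has two further properties.

\emph{Compactness.} By \eqref{eq:class}, $\|\Phi(t,s)-I\|\le c_1\sqrt{t-s}$ for
$t-s\le1$. Thus $\Phi$ has a uniformly bounded inverse on short intervals, and
the gains are uniformly bounded in $L^2(s,s+1)$. Every sequence of gains has a
subsequence that converges weakly on bounded intervals. The transition matrices
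then converge locally uniformly, and \eqref{eq:class} passes to the limit. The
same holds when $F$ and $b$ vary along a convergent sequence.

\emph{Decay.} Since $\dot x=-F^\top x+be$, we have
$\int_s^\infty|x|^2\,dr\le c_0|\xi|^2$ uniformly over the class. Also
$|x(t)|^2\le(1+\eps)|x(r)|^2$ for $r\le t$, so
$(t-s)\|\Phi(t,s)\|^2\le(1+\eps)c_0$. Iterating this bound, as in Datko's
argument \cite{Datko}, gives
\begin{equation}\label{eq:decay}
\|\Phi(t,s)\|\le c_\eps\exp\bigl(-(t-s)/(c_\eps c_0)\bigr),
\end{equation}
where $c_\eps$ depends only on $\eps$.

The mean control response to a constant disturbance is measured by
\[
h_K(s)=\int_s^\infty K(t)\Phi(t,s)c\,dt,\qquad
G(F,b,c)=\liminf_{T\to\infty}\ \inf_{K\in\mathcal K(F,b)}\frac1T\int_0^Th_K\,ds .
\]
The empty triple, with $n=0$ and $G=0$, is allowed. Let $\kappa>1$ be the larger
root of $(1+\kappa)^2=4(1+\eps)\kappa$.

\begin{lem}\label{lem:step}\textit{(Adding a slow state)}
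Let $(F,b,c)$ be a lossless triple with $G\ge0$. For $\tau>0$, the triple
\[
F_\tau=\begin{pmatrix}F&\sqrt{2\tau}\,b\\0&\tau\end{pmatrix},\qquad
b_\tau=\begin{pmatrix}b\\\sqrt{2\tau}\end{pmatrix},\qquad
c_\tau=-\begin{pmatrix}c\\\sqrt{2\tau}\end{pmatrix}
\]
is lossless. As $\tau\downarrow0$, we have
$\Sigma_\tau\to\operatorname{diag}(\Sigma,1)$ and
$\liminf G(F_\tau,b_\tau,c_\tau)\ge1+(1+G)/\kappa$.
\end{lem}

\begin{pf}
Losslessness is immediate. The Lyapunov equation gives
$(\Sigma_\tau)_{22}=1$, then $(\Sigma_\tau)_{12}=O(\sqrt\tau)$, and then
$(\Sigma_\tau)_{11}=\Sigma+O(\tau)$. Write the state as $(x,y)$, and let
$K=(K_x,K_y)\in\mathcal K(F_\tau,b_\tau)$. All estimates below are uniform in $K$
and in time, for small $\tau$.

\smallskip
\noindent\textbf{Step 1: an exact formula for $h_K$.}
In terms of $e$, the dynamics are $\dot x=-F^\top x+be$ and
$\dot y=-\tau y+\sqrt{2\tau}(e-b^\top x)$. Hence \eqref{eq:decay} holds with
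$c_0=O(1/\tau)$. Define a row $\nu$ and a scalar $\mu$ by
\[
\bigl(\sqrt{2\tau}\,\nu(s),\ \mu(s)\bigr)=\tau\int_s^\infty(0,1)\,\Phi(t,s)\,dt .
\]
Then $\mu=O(1)$, and $\nu$ is bounded for each fixed $\tau$. Integrating
$\dot y=\tau y+\sqrt{2\tau}\,u$ from the initial state $c_\tau$ gives
\begin{equation}\label{eq:h}
h_K=1+\mu+\nu c .
\end{equation}
Differentiating the definition of $(\nu,\mu)$ gives
\begin{equation}\label{eq:adj}
\dot\nu=-\nu(F+bK_x)-\mu K_x,\qquad
\dot\mu=-\tau(1+\mu+2\nu b)-\sqrt{2\tau}\,(\mu+\nu b)K_y .
\end{equation}

\smallskip
\noindent\textbf{Step 2: the fast scale.}
Every weak limit of time shifts of $K_x$ as $\tau\downarrow0$ lies in
$\mathcal K(F,b)$. This follows by passing to the limit in \eqref{eq:class} for
initial states $(x,0)$. Let $\Phi^x$ be the transition matrix of $F+bK_x$. By
compactness and the uniform decay in $\mathcal K(F,b)$, there is $T_1$ such that
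$\|\Phi^x(s+T_1,s)\|\le\frac12$ for all $s$ and all small $\tau$.

The first equation in \eqref{eq:adj} now yields
$\nu(s)=\int_s^\infty\mu(t)K_x(t)\Phi^x(t,s)\,dt=O(1)$. The second gives
$|\mu(t)-\mu(s)|=O(\sqrt\tau\,(1+|t-s|))$. Therefore
\begin{equation}\label{eq:fast}
\nu(s)c=\mu(s)h^x(s)+O(\sqrt\tau),\qquad
h^x(s)=\int_s^\infty K_x(t)\Phi^x(t,s)c\,dt=O(1).
\end{equation}
Fix $\delta\in(0,1/\kappa)$. By the definition of $G$, compactness, and the
uniform exponential tails, there is $T_0$ such that, for small $\tau$, the mean
of $h^x$ over every interval of length $T_0$ is at least $G-\delta$.

\smallskip
\noindent\textbf{Step 3: the slow scale.}
The block $\Phi_{yx}$ tends to zero uniformly. To see this, start at time $s$
from $(x,0)$ with $|x|=1$, and fix $j$. On $[s,s+jT_1]$ we have $y=O(\sqrt\tau)$.
At the right endpoint the whole state has norm at most $2^{-j}+O(\sqrt\tau)$, and
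\eqref{eq:class} controls it afterwards.

Consequently $\varphi_\tau(t,s)=\Phi_{yy}(t/\tau,s/\tau)$ satisfies
$\varphi_\tau(t,s)=\varphi_\tau(t,r)\varphi_\tau(r,s)+o(1)$ uniformly. For each
$s$ it also satisfies $\partial_t\varphi_\tau=\varphi_\tau+\sqrt2\,\hat u$, where
the rescaled control has $\int_s^\infty\hat u^2\le1+\eps$. These two facts give
asymptotic equicontinuity in both variables. Along any sequence of gains with
$\tau\downarrow0$, a subsequence of $\varphi_\tau$ thus converges locally
uniformly to a continuous cocycle equal to $1$ on the diagonal. The limit has the
form $Y(t)/Y(s)$ with $Y>0$, decays exponentially at a uniform rate, and
satisfies
\[
\dot Y=Y+\sqrt2\,\hat u,\qquad
Y(s)^2\le J(s):=\int_s^\infty\hat u^2\,dt\le(1+\eps)Y(s)^2 .
\]
The lower bound follows from $Y(s)=-\sqrt2\int_s^\infty e^{s-t}\hat u(t)\,dt$. In
addition, $\mu(s/\tau)$ converges boundedly to
$\mu_0(s)=Y(s)^{-1}\int_s^\infty Y\,dt$, which lies between two positive
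constants independent of the sequence.

Put $p=-\dot Y/Y$, and let $\bar p$ be its mean on $[0,T_2]$. Then
$-\dot J/J\ge(1+p)^2/(2(1+\eps))$. Averaging and using Jensen's inequality gives
\[
(1+\bar p)^2\le4(1+\eps)\bar p+O(1/T_2),\qquad\text{so}\qquad
\bar p\le\kappa+O(1/T_2).
\]
Since $1/\mu_0=-\frac d{ds}\log(\mu_0Y)$, the mean of $1/\mu_0$ is
$\bar p+O(1/T_2)$. By Jensen's inequality again, the mean of $\mu_0$ is at least
$1/\kappa-O(1/T_2)$. The sequence of gains was arbitrary, and the class is shift
invariant. Hence, for large fixed $T_2$ and small $\tau$, the function $\mu$ is
positive and has mean at least $1/\kappa-\delta$ on every interval of length
$T_2/\tau$.

\smallskip
\noindent\textbf{Step 4: combination.}
On an interval of length $T_0$, the function $\mu$ varies by $O(\sqrt\tau)$. By
\eqref{eq:h}, \eqref{eq:fast}, and $\mu>0$, the mean of $h_K$ there is at least
the mean of $1+(1+G-\delta)\mu$ minus $O(\sqrt\tau)$. Averaging over long
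intervals gives
\[
G(F_\tau,b_\tau,c_\tau)\ge1+(1+G-\delta)(1/\kappa-\delta)-O(\sqrt\tau).
\]
Let $\tau\downarrow0$ and then $\delta\downarrow0$.
\end{pf}

The iteration $G\mapsto1+(1+G)/\kappa$ converges from $0$ to
$(\kappa+1)/(\kappa-1)$. Since $(\kappa-1)^2=4\eps\kappa$, this limit equals
$\sqrt{1+1/\eps}$. Finitely many applications of Lemma~\ref{lem:step} therefore
give, for every $\delta>0$, a lossless triple with $b,c\ne0$ and
\begin{equation}\label{eq:triple}
\|\Sigma\|\le1+\delta,\qquad G(F,b,c)\ge\sqrt{1+1/\eps}-\delta .
\end{equation}

\subsection{Multiplicative Noise Erases Deterministic Memory}

For such a triple, $T>0$, and $\sigma\ge0$, let $\mathcal P_{T,\sigma}$ be the
plant on $[0,T+1]$ with
\[
dx=\bigl[(F-\tfrac12\sigma^2I)x+bu+cv\bigr]dt+\sigma x\,dW\quad\text{on }[0,T],
\qquad dx=0,\quad M=I\quad\text{on }(T,T+1].
\]
The terms containing $\sigma$ cancel in the It\^o drift of every quadratic form
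in $x$. Thus \eqref{eq:lossless} holds in expectation when $v=0$, and $P=I$ on
$[0,T]$. For $\gamma^2>\|\Sigma\|$, the matrix $Z=(I-\gamma^{-2}\Sigma)^{-1}\ge I$
satisfies $ZF+F^\top Z=Z(bb^\top-\gamma^{-2}cc^\top)Z$. Under $u=-b^\top Zx$,
\[
\frac d{dt}\E\,x^\top Zx\le\E(\gamma^2v^2-u^2).
\]
Setting $u=0$ after $T$, we obtain $\gamma_\infty\le\|\Sigma\|^{1/2}$ for all $T$
and $\sigma$.

Let $\mathcal E_{s,t}=\exp(\sigma(W(t)-W(s))-\sigma^2(t-s))$, so that
$\E\,\mathcal E_{s,t}^2=1$. By It\^o's formula, the weighted means
$\E[x(t)\mathcal E_{s,t}]$, $\E[u(t)\mathcal E_{s,t}]$, and
$\E[v(t)\mathcal E_{s,t}]$ solve the equation with $\sigma=0$. Taking these means
does not increase $L^2$ norms. In the noise-free plant, a disturbance with a
nonzero effect on $x(T)$ forces $\int u^2+|x(T)|^2$ to stay above a positive
constant. Multiplying that disturbance by $\mathcal E_{0,t}$ shows that
$\gamma_\infty>0$ for every $\sigma$.

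Define
\[
G_T=\inf_{K\in\mathcal K(F,b)}\frac1T\int_0^T\!\!\int_s^TK(t)\Phi(t,s)c\,dt\,ds .
\]
By \eqref{eq:decay}, $\liminf_{T\to\infty}G_T=G(F,b,c)$.

\begin{lem}\label{lem:noise}\textit{(Reduction to memoryless gains)}
On $\mathcal P_{T,0}$ we have $\gamma_{\mathfrak M}(\eps)\ge G_T$. On
$\mathcal P_{T,\sigma}$ we have
$\liminf_{\sigma\to\infty}\gamma_{\mathfrak D}(\eps)\ge G_T$.
\end{lem}

\begin{pf}
An $\eps$-optimal gain for $\mathcal P_{T,0}$, continued by $-b^\top$ after $T$,
belongs to $\mathcal K(F,b)$. Testing it with $v=1$ on $[0,T]$ proves the first
claim. For the second, take any sequence $\sigma\to\infty$ and any
$\eps$-optimal strategies in $\mathfrak D$.

\smallskip
\noindent\textbf{Step 1: averaged responses.}
For the trajectory from a deterministic pair $(s,\xi)$ with $v=0$, put
\[
\Phi_\sigma(t,s)\xi=\E[x(t)\mathcal E_{s,t}],\qquad
w_\sigma(t,s)\xi=\E[u(t)\mathcal E_{s,t}].
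\]
Then $\partial_t\Phi_\sigma=F\Phi_\sigma+bw_\sigma$. For a.e.\ $s$ and all
$t\in[s,T]$, $\eps$-optimality and \eqref{eq:lossless} give
\begin{equation}\label{eq:avg}
\int_s^t|w_\sigma(r,s)\xi|^2dr+|\Phi_\sigma(t,s)\xi|^2
\le\E\int_s^tu^2\,dr+\E|x(t)|^2\le(1+\eps)|\xi|^2 .
\end{equation}
Now apply $v(t)=\mathcal E_{0,t}$ on $[0,T]$, from the zero state. The response
from $(s,c\,\mathcal E_{0,s})$ is $\mathcal E_{0,s}$ times the response from
$(s,c)$, and the latter is independent of $\mathcal F_s$. By superposition,
$\E[u(t)\mathcal E_{0,t}]=\int_0^tw_\sigma(t,s)c\,ds$. Since $\|v\|^2=T$, the gain
is at least
\begin{equation}\label{eq:test}
\frac1T\int_0^T\!\!\int_s^Tw_\sigma(t,s)c\,dt\,ds .
\end{equation}

\smallskip
\noindent\textbf{Step 2: approximate cocycle property.}
Because the kernel is deterministic, the nominal state solves a Volterra equation
\[
x(t)=\Psi(t,s)\xi+\sigma\int_s^t\Psi(t,r)x(r)\,dW(r).
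\]
Here $\Psi(\cdot,r)\xi$ is the solution of
$\dot x=(F-\frac12\sigma^2I)x+b\,k_r\xi$ with $x(r)=\xi$, so $\Psi$ is bounded and
deterministic. For a bounded deterministic scalar function $f$, the It\^o
isometry shows that
$y_f(t)=\E[x(t)\exp(\int_s^tf\,dW-\frac12\int_s^tf^2dr)]$ solves
\[
y_f(t)=\Psi(t,s)\xi+\sigma\int_s^t\Psi(t,r)f(r)y_f(r)\,dr .
\]
For $f\equiv\sigma$ the solution is $\widehat\Psi(t,s)\xi$, where
$\widehat\Psi(t,s)=e^{\sigma^2(t-s)/2}\Phi_\sigma(t,s)$. The derivative of $y_f(t)$
at $f\equiv\sigma$ in a bounded direction $\eta$ is therefore
$\sigma\int_s^t\eta(r)\widehat\Psi(t,r)\widehat\Psi(r,s)\xi\,dr$. Computing the
same derivative from the definition of $y_f$ and rearranging gives
\[
\E\Bigl[x(t)\,\mathcal E_{s,t}\int_s^t\eta\,(dW-2\sigma\,dr)\Bigr]
=\sigma\int_s^t\eta(r)\bigl[\Phi_\sigma(t,r)\Phi_\sigma(r,s)
-\Phi_\sigma(t,s)\bigr]\xi\,dr .
\]
Under the probability with density $\mathcal E_{s,t}^2$, the increments
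$dW-2\sigma\,dr$ are Brownian. By Cauchy--Schwarz and \eqref{eq:avg}, the left
side has norm at most $\sqrt{1+\eps}\,|\xi|\,\|\eta\|$. Hence, for a.e.\ $s$ and
all $t$,
\begin{equation}\label{eq:cocycle}
\int_s^t\|\Phi_\sigma(t,r)\Phi_\sigma(r,s)-\Phi_\sigma(t,s)\|^2\,dr
\le\frac{n^2(1+\eps)}{\sigma^2},
\end{equation}
whatever the kernel.

\smallskip
\noindent\textbf{Step 3: passage to the limit.}
By \eqref{eq:avg}, the functions $\Phi_\sigma(\cdot,s)$ are uniformly H\"older
continuous for a.e.\ $s$. Divide $[0,T]$ into cells $[t_j,t_{j+1}]$ so short that
$\|\Phi_\sigma(r,s)-I\|\le\frac12$ within each cell for these $s$. Choose times
$s_j^\sigma\downarrow t_j$ at which \eqref{eq:avg} and \eqref{eq:cocycle} hold.
Along a subsequence, $\Phi_\sigma(\cdot,s_j^\sigma)$, extended by $I$ to the left,
converges uniformly on $[t_j,T]$ to a function $Y_j$. This function is invertible
on the $j$th cell and satisfies $\dot Y_j=FY_j+bw_j$ with $w_j\in L^2$. Set
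$K=w_jY_j^{-1}$ on that cell.

By \eqref{eq:cocycle} with $s=s_j^\sigma$, the functions $\Phi_\sigma(t,r)$ converge
in $L^2(dt\,dr)$ to $\Phi(t,r):=Y_j(t)Y_j(r)^{-1}$ for $r$ in the $j$th cell. By
equicontinuity, a further subsequence converges uniformly in $t$ for a.e.\ $r$.
Passing to the limit in \eqref{eq:cocycle}, we get, for a.e.\ $s$,
\[
\Phi(t,s)=Y_j(t)Y_j(r)^{-1}\Phi(r,s)
\quad\text{whenever }s\le r\le t\text{ and }r,t\in[t_j,t_{j+1}].
\]
Thus $\Phi(\cdot,s)$ is the transition matrix of $F+bK$. Since $b\ne0$, also
$w_\sigma(\cdot,s)\to K\Phi(\cdot,s)$ weakly in $L^2$. Inequality \eqref{eq:avg}
passes to the limit for a.e.\ $s$, and then holds for the transition matrix at
every $s$ by continuity. So $K$, continued by $-b^\top$, belongs to
$\mathcal K(F,b)$. By dominated convergence, \eqref{eq:test} tends along the
subsequence to a number that is at least $G_T$.
\end{pf}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
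The upper bounds follow from Theorems~\ref{thm:central} and~\ref{thm:log} as
$g\downarrow\gamma_\infty$, together with $\mathfrak M\subset\mathfrak D$.
Proposition~\ref{prop:hilb} gives the logarithmic lower bounds in (ii) and (iii).
For the remaining lower bounds, take a triple satisfying \eqref{eq:triple}. Its
plants have $0<\gamma_\infty\le\sqrt{1+\delta}$. Apply Lemma~\ref{lem:noise}, let
$T\to\infty$, and let $\delta\downarrow0$. The plants used for $\mathfrak M$ are
noise-free.
\end{IEEEproof}

\subsection{Scope of the Examples}

The lower bounds are worst-case statements. The dimension, horizon, and noise
intensity of the examples depend on $\eps$ and on the desired accuracy. On any
fixed plant the LQ regulator has finite gain, so the conflict disappears at
sufficiently large $\gamma$. Nonlinear controllers are not covered by the lower
bounds.

\section{Concluding Remarks}

For the finite-horizon systems considered here, one operator Riccati equation
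gives the best plant-independent $H_2/H_\infty$ guarantee available to any linear
compensator that does not read the driving noise. In particular, a Nash design
cannot improve that guarantee, whether or not its coupled equations are globally
solvable. Access to the Brownian path lowers the worst-case excess cost at level
$\lambda\gamma_\infty$ from $1/(\lambda^2-1)$ to order $e^{-\pi\lambda}$.

The adapted strategy comes from a separation argument, and no finite-order
realization is claimed. When $C_2\ne0$ it may also use the covariation of the
state with $W$. An explicit synthesis, the additive constant in
Theorem~\ref{thm:main}(ii), and the corresponding laws under partial observation
remain open.

\end{document}
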